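\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Matching bounds on the inverse stability\\ of entropic Brenier maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For measures on the unit ball, Divol, Niles-Weed, and Pooladian showed that the entropic Brenier map $T_\eps^\mu$ is a $(1+2/\eps)$-Lipschitz function of its target $\mu$. We determine how far this can be improved to a two-sided estimate. For every source, every $\eps>0$ and every $N\ge2$, we construct two $N$-point targets at Wasserstein distance at least $1/(4N)$ whose entropic maps differ by at most $CN^{-1}(1+\eps N)^{-cN}$. Hence $\mu\mapsto T_\eps^\mu$ is never bi-H\"older. Conversely, if the source $\rho$ has a bounded density, then all targets in the ball satisfy $W_2(\mu,\nu)\le C/N+C(1+\eps N)^{CN}\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}$, where $C$ now depends on the dimension and the density bound. For such sources, this identifies the inverse modulus of continuity up to constants, uniformly in $\eps\le1$. As an application, we find the optimal order of the bias left by Lipschitz post-processing of the entropic map, for a uniform source on a cube and bi-Lipschitz Brenier maps.
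\end{abstract}

\section{Introduction}

Let $B$ be the closed unit ball of $\R^d$, and let $\cP(B)$ be the set of probability measures on it. Fix a source $\rho\in\cP(B)$ with a density. By a theorem of \citet{Bre91}, each target $\mu\in\cP(B)$ is the image of $\rho$ under a unique gradient of a convex function, the \emph{Brenier map} $T_0^\mu$. This represents probability measures as points of the Hilbert space $L^2(\rho)$, and the quality of the representation is expressed by inequalities of the form
\begin{equation}\label{eq:biholder}
W_2(\mu,\nu)\le\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}\le C\,W_2(\mu,\nu)^\beta\,,
\end{equation}
where $W_2$ is the $2$-Wasserstein distance.

The left inequality holds because the two maps couple $\mu$ and $\nu$, so research has concentrated on the right one. \citet{Gig11} showed that $\beta$ cannot exceed $1/2$ in general, and \citet{DM23} obtained $\beta=1/6$ for densities bounded above and below on a convex body. For uniform sources on convex bodies in dimension $d\ge2$, the best exponent is now known to be $1/3$ \citep{Ope26}; see \citet{WW26} for log-concave sources.

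In computations, $T_0^\mu$ is often replaced by the \emph{entropic Brenier map} $T_\eps^\mu$, where $\eps>0$ is a regularization parameter \citep{PNW21}. Regularization raises the exponent to $\beta=1$. This was found by \citet{CCL24}, with a constant exponential in $1/\eps$. \citet{DNWP24} then proved that, for all $\rho,\mu,\nu\in\cP(B)$,
\begin{equation}\label{eq:dnwp}
\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le(1+2/\eps)\,W_2(\mu,\nu)\,,
\end{equation}
and that the order $1/\eps$ is optimal. They motivate this bound by \eqref{eq:biholder} and describe $\mu\mapsto T_\eps^\mu$ as an embedding.

However, $T_\eps^\mu$ does not push $\rho$ forward to $\mu$, so the left half of \eqref{eq:biholder} is no longer automatic. What survives directly is
\begin{equation}\label{eq:triangle}
W_2(\mu,\nu)\le\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}+\|T_\eps^\mu-T_0^\mu\|_{L^2(\rho)}+\|T_\eps^\nu-T_0^\nu\|_{L^2(\rho)}\,.
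\end{equation}
For regular sources, the two bias terms are $O(\sqrt\eps)$ for a fixed discrete target \citep{PDNW23,DNWP24} and for bi-Lipschitz Brenier maps \citep{KW26}. These terms do not shrink as the entropic maps approach each other. Our goal is to find the best inequality in the direction opposite to \eqref{eq:dnwp}, with no regularity assumptions on the targets.

\subsection*{Contributions}

We show that resolving the target to accuracy $1/N$ from its entropic map amplifies errors by a factor $(1+\eps N)^{\Theta(N)}$, for every source in $\cP(B)$ with a bounded density.

The lower bound does not need a density. For every $\rho\in\cP(B)$, $\eps>0$ and $N\ge2$, Theorem~\ref{thm:lower} gives two uniform measures on $N$ well-separated points with
\[
W_2(\mu,\nu)\ge\frac1{4N}\,,\qquad \sup_{B}\|T_\eps^\mu-T_\eps^\nu\|\le\frac CN(1+\eps N)^{-cN}\,,
\]
where $c,C>0$ are universal. Thus no choice of source or regularization turns \eqref{eq:dnwp} into a bi-H\"older estimate.

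Theorem~\ref{thm:upper} shows that these examples are essentially the worst ones. If $\rho$ has a density bounded by $\rho_{\max}$, then for all $\mu,\nu\in\cP(B)$ and all $\eps,N>0$,
\[
W_2(\mu,\nu)\le\frac CN+C(1+\eps N)^{CN}\,\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\,,
\]
with $C=C(d,\rho_{\max})$. The density need not be bounded below, and its support need not be convex or connected.

For such sources and $\eps\le1$, the two theorems determine up to constants how far apart two targets can be when their entropic maps are $\delta$-close (Corollary~\ref{cor:modulus}). The answer is $\delta$ as long as $\delta\gtrsim\sqrt\eps$. It then becomes $\sqrt{\eps/\log(\sqrt\eps/\delta)}$. A third regime begins when $\delta$ is exponentially small in $1/\eps$, and for fixed $\eps$ it has order $\log\log(1/\delta)/\log(1/\delta)$.

Finally, we ask whether the bias in \eqref{eq:triangle} can be removed by a stable correction of the entropic map. For the uniform source on a cube and a class of bi-Lipschitz Brenier maps, the best $\Lambda$-Lipschitz correction has worst-case error of order $\sqrt{\eps/\log\Lambda}$, for $\Lambda$ between a dimensional constant and $e^{1/\eps}$ (Theorem~\ref{thm:debias}).

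\section{Background}

We work on the unit ball throughout. For a ball of radius $R$, divide all lengths by $R$ and replace $\eps$ by $\eps/R^2$. The constants $c,C>0$ may change from line to line, $|S|$ is the Lebesgue measure of a set $S$, and $\asymp$ means equality up to constant factors.

\subsection{Entropic optimal transport}

We recall some standard facts \citep[see][]{Nut21,DNWP24}. For $\rho,\mu\in\cP(B)$ and $\eps>0$, the system
\begin{equation}\label{eq:system}
\phi^\mu(x)=\eps\log\int e^{(\langle x,y\rangle-\psi^\mu(y))/\eps}\dd\mu(y)\,,\quad
\psi^\mu(y)=\eps\log\int e^{(\langle x,y\rangle-\phi^\mu(x))/\eps}\dd\rho(x)
\end{equation}
has a solution, unique up to adding opposite constants to the two functions. Both are smooth, convex and $1$-Lipschitz on all of $\R^d$. The conditional laws of the optimal entropic coupling are
\[
\dd\pi_x^\mu(y)=e^{(\langle x,y\rangle-\phi^\mu(x)-\psi^\mu(y))/\eps}\dd\mu(y)\,,\qquad x\in\R^d\,,
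\]
and $\mu=\int\pi_x^\mu\dd\rho(x)$. The mean of $\pi_x^\mu$ is the entropic Brenier map $T_\eps^\mu(x)=\nabla\phi^\mu(x)$, and its covariance is $\eps\nabla^2\phi^\mu(x)$. More generally,
\begin{equation}\label{eq:tilt}
\log\int e^{\langle h,y\rangle}\dd\pi_x^\mu(y)=\frac{\phi^\mu(x+\eps h)-\phi^\mu(x)}{\eps}\,.
\end{equation}
\citet{DNWP24} use this identity to show that exponential tilts of $\pi_x^\mu$ correspond to translations of $x$, and they deduce that close conditional laws have close means. We use their observation in the other direction: the values of $T_\eps^\mu$ near $x$ are the means of the tilts of $\pi_x^\mu$, and these determine $\pi_x^\mu$.

\subsubsection*{Related work}

\paragraph{Entropic embeddings.} \citet{BBGL23} embed measures in a Hilbert space through their entropic potentials relative to a reference measure, and prove qualitative properties of the resulting kernels, such as universality. The stability bounds cited above control maps in terms of targets. We know of no earlier quantitative modulus for the inverse of $\mu\mapsto T_\eps^\mu$.

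\paragraph{Deconvolution.} Entropic transport is closely tied to Gaussian deconvolution \citep{RW18}. There, Wasserstein rates of the form $1/\sqrt{\log(1/\delta)}$ are well known \citep{Ngu13,DM13}, and compact support improves them to $\log\log(1/\delta)/\log(1/\delta)$ \citep{WY20}. These are the nearest analogues of our results, but they concern a fixed convolution kernel. In our problem the blur depends nonlinearly on the unknown target. Its width also varies in space, and is of order one near a jump of the Brenier map.

\paragraph{Techniques.} Proving instability by showing that the data are nearly finite-dimensional is in the spirit of \citet{Man01}. The Borsuk--Ulam theorem is a standard source of lower bounds for nonlinear approximation \citep{DHM89}, and we borrow the parametrization of step functions from the proof of the Hobby--Rice theorem by \citet{Pin76}. Our upper bound uses an adaptive dyadic partition, as in \citet{BS67}. The packing estimate that controls it is related to the covering bounds of \citet{CDM25} for the near-singular points of a convex function.

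\subsection{Recovering a measure from the means of its tilts}

In this subsection, constants depend only on $d$. Set $A=20\sqrt d$ and $P=\{z\in\C^d:\max_j|z_j|\le2\}$. We need a known type of propagation of smallness for analytic functions \citep[cf.][]{Bru99}. Appendix~\ref{app} derives it from Cartan's theorem.

\begin{lemma}\label{lem:small}
There is $C>0$ with the following property. Let $H$ be an entire function on $\C^d$ with $|H(z)|\le1$ for $\|z\|\le A-1$. Let $\theta\in(0,1]$ and $m\ge1$, and let $S\subset[-1,1]^d$ satisfy $|S|\ge\theta/2$. If $|H|\le(\theta/2)^{Cm}$ on $S$, then $|H|\le e^{-m}$ on $P$.
\end{lemma}

For a compactly supported probability measure $p$ on $\R^d$, write $M_p(z)=\int e^{z\cdot y}\dd p(y)$ for $z\in\C^d$, and $K_p=\log M_p$ on $\R^d$.

\begin{prop}\label{prop:local}
Let $p,q$ be compactly supported probability measures and let $E\ge1$. Suppose that $K(z)+K(-z)\le E$ for $K\in\{K_p,K_q\}$ and all $z\in\R^d$ with $\|z\|\le A$. Then
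\begin{equation}\label{eq:crude}
W_2(p,q)\le\|\nabla K_p(0)-\nabla K_q(0)\|+CE\,.
\end{equation}
Moreover, if $\theta\in(0,1]$ and $\lambda$ is a probability measure on $[-1,1]^d$ with density at most $1/\theta$, then
\begin{equation}\label{eq:fine}
W_2(p,q)\le C+(2/\theta)^{CE}\,\|\nabla K_p-\nabla K_q\|_{L^2(\lambda)}\,.
\end{equation}
\end{prop}

The point of \eqref{eq:fine} is that its additive term does not grow with $E$.

\begin{proof}
Translate both measures so that $p$ is centered, and let $b$ be the mean of $q$. The convex functions $K_p$ and $K_q-\langle b,\cdot\rangle$ are nonnegative by Jensen's inequality, so they take values in $[0,E]$ on the ball of radius $A$. By Chernoff's bound, under either measure, each coordinate deviates from its mean by more than $t$ with probability at most $2e^{E-t}$. The variances are therefore at most $CE^2$, which gives \eqref{eq:crude}.

Let $\eta=\|\nabla K_p-\nabla K_q\|_{L^2(\lambda)}$. By convexity, $\|\nabla K_p\|\le E$ and $\|\nabla K_q-b\|\le E$ on $[-1,1]^d$. Hence $\|b\|\le\eta+2E$ and $W_2(p,q)\le\eta+CE$. This implies \eqref{eq:fine} unless
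\begin{equation}\label{eq:etasmall}
\eta\le(\theta/2)^{C_0E}\,,
\end{equation}
where $C_0$ is a constant to be chosen. Assume \eqref{eq:etasmall}. Then $\|b\|\le3E$, so $|K_p|,|K_q|\le CE$ on the ball of radius $A$. We have $|M_p(z)|\le M_p(\operatorname{Re}z)$, and likewise for $q$. By Cauchy's estimate, the entire functions
\[
F=M_p-M_q\,,\qquad H_j=M_q\,\partial_jM_p-M_p\,\partial_jM_q
\]
are bounded by $e^{C_1E}$ on the complex ball of radius $A-1$, where $C_1\ge1$ does not depend on $C_0$.

We claim that $|F|\le1$ on $P$. By Lemma~\ref{lem:small}, applied to $e^{-C_1E}F$ with $S$ the whole cube, it suffices to have $|F|\le e^{-C_2E}$ on $[-1,1]^d$ for a suitable $C_2$. On this cube,
\[
H_j=e^{K_p+K_q}\,\partial_j(K_p-K_q)\,,\qquad K_p(0)=K_q(0)=0\,.
\]
Integrating along segments from the origin, we see that it suffices to have $|H_j|\le e^{-C_3E}$ on the cube for all $j$, for a suitable $C_3$. Let $S$ be the part of the cube where $\|\nabla K_p-\nabla K_q\|\le2\eta$. Chebyshev's inequality gives $\lambda(S)\ge3/4$, so $|S|\ge\theta/2$, and $|H_j|\le2\eta e^{CE}$ on $S$. If $C_0$ is large enough, Lemma~\ref{lem:small} applies to $e^{-C_1E}H_j$ with $m=(C_1+C_3)E$. The claim follows.

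We finish with a standard smoothing argument. Fix a Schwartz probability density $\kappa$ whose characteristic function $\hat\kappa$ is supported in $[-1,1]^d$; for instance, normalize the squared modulus of the Fourier transform of a bump function supported in $[-\frac12,\frac12]^d$. The function $u=(p-q)*\kappa$ has Fourier transform $F(i\xi)\hat\kappa(\xi)$. By the claim and Cauchy's estimates, the derivatives of this transform up to order $d+3$ are bounded by $C$. Thus $|u(y)|\le C(1+\|y\|)^{-d-3}$. Leaving the common mass of $p*\kappa$ and $q*\kappa$ in place, we get
\[
W_2^2(p*\kappa,q*\kappa)\le2\int\|y\|^2|u(y)|\dd y\le C\,.
\]
Convolution with $\kappa$ moves any measure by at most $C$ in $W_2$, so $W_2(p,q)\le C$.
\end{proof}

\section{Main results}

We begin with the example, which holds in the same generality as \eqref{eq:dnwp}.

\begin{theorem}[Separated targets with close entropic maps]\label{thm:lower}
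There are universal constants $c,C>0$ such that the following holds. Let $d\ge1$, $\rho\in\cP(B)$ and $\eps>0$, and let $N\ge2$ be an integer. There exist $\mu,\nu\in\cP(B)$, each uniform on $N$ points with mutual distances at least $1/(2N)$, such that
\[
W_2(\mu,\nu)\ge W_1(\mu,\nu)\ge\frac1{4N}\,,\qquad
\sup_{x\in B}\|T_\eps^\mu(x)-T_\eps^\nu(x)\|\le\frac CN(1+\eps N)^{-cN}\,.
\]
\end{theorem}

The converse controls the conditional laws as well as the targets.

\begin{theorem}[Inverse stability]\label{thm:upper}
Suppose $\rho\in\cP(B)$ has a density bounded by $\rho_{\max}$. There is $C=C(d,\rho_{\max})$ such that, for all $\mu,\nu\in\cP(B)$ and all real $\eps,N>0$,
\[
W_2(\mu,\nu)\le\Bigl(\int W_2^2(\pi_x^\mu,\pi_x^\nu)\dd\rho(x)\Bigr)^{1/2}
\le\frac CN+C(1+\eps N)^{CN}\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\,.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} needs some assumption on $\rho$. If $\rho$ is supported on a hyperplane through the origin, then $T_\eps^\mu=0$ in $L^2(\rho)$ for every centered $\mu$ on the orthogonal line.
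\end{remark}

Define the inverse modulus of continuity by
\[
\omega_\eps(\delta)=\sup\bigl\{W_2(\mu,\nu):\ \mu,\nu\in\cP(B),\ \|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le\delta\bigr\}\,.
\]
We also write $\Phi(N)=N\log(1+\eps N)$. This function is increasing and satisfies $\Phi(tN)\ge t\Phi(N)$ for $t\ge1$. Moreover $\Phi(N)\le\eps N^2$, and $\Phi(N)\ge\eps N^2/2$ when $\eps N\le1$.

\begin{corollary}[The inverse modulus]\label{cor:modulus}
Let $\rho$ be as in Theorem~\ref{thm:upper}, let $\eps,\delta\in(0,1]$, and put $k=\log(\sqrt\eps/\delta)$. With constants depending only on $d$ and $\rho_{\max}$,
\[
\omega_\eps(\delta)\asymp
\begin{cases}
\delta & \text{if } k\le1\,,\\
\sqrt{\eps/k} & \text{if } 1\le k\le1/\eps\,,\\
\log(1+\eps k)/k & \text{if } k\ge1/\eps\,.
\end{cases}
\]
\end{corollary}

\begin{proof}
If $k\le1$, use Theorem~\ref{thm:upper} with $N=\eps^{-1/2}$ for the upper bound, and two Dirac masses at distance $\delta$ for the lower bound.

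Let $k\ge1$, and define $N_*$ by $\Phi(N_*)=k$. Then $t=\eps N_*$ solves $t\log(1+t)=\eps k$, so $1/N_*$ has the order shown in the last two cases. The bounds on $\Phi$ give $1\le\sqrt\eps N_*\le2k$; when $\eps N_*>1$, we use $k\ge N_*\log2$ here. Therefore
\[
e^{-k}/N_*\le\delta\le2ke^{-k}/N_*\,.
\]
Apply Theorem~\ref{thm:upper} with $N=N_*/(2C)$, taking $C\ge1$. Since $C\Phi(N)\le k/2$, we obtain $\omega_\eps(\delta)\le2C^2/N_*+Ce^{k/2}\delta\lesssim1/N_*$. Next, apply Theorem~\ref{thm:lower} with $N=\lceil\max(2,C,1/c)N_*\rceil$, where $c,C$ are the constants of that theorem. The two maps differ by at most $e^{-k}/N_*\le\delta$, so $\omega_\eps(\delta)\ge1/(4N)\gtrsim1/N_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We identify $[0,1]$ with the segment $[0,1]e_1\subset B$. The main step shows that any continuous family of targets on this segment, indexed by a sphere, contains an antipodal pair with nearly equal entropic maps.

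\begin{prop}\label{prop:antipodal}
Let $\rho\in\cP(B)$, $\eps>0$ and $n\ge1$. Let $a\mapsto\mu_a$ be a weakly continuous map from the unit sphere $\mathbb S^n\subset\R^{n+1}$ to $\cP([0,1])$. Then there is $a\in\mathbb S^n$ with
\[
\sup_{x\in B}\|T_\eps^{\mu_a}(x)-T_\eps^{\mu_{-a}}(x)\|\le\frac Cn(1+\eps n)^{-cn}\,,
\]
where $c,C>0$ are universal.
\end{prop}

We will force the two maps to agree at $n$ nodes, and then apply Jensen's formula. The nodes depend on $a$, and they cluster where the potentials are most curved. This lets the argument work without any regularity estimate on the potentials.

\begin{proof}
By \eqref{eq:system}, $\phi^{\mu_a}(x)=\phi_a(x_1)$ for a smooth convex function $\phi_a$ on $\R$ with $0\le\phi_a'\le1$. Normalize it by $\phi_a(0)=0$. Both potentials are $1$-Lipschitz, so the Arzel\`a--Ascoli theorem and uniqueness in \eqref{eq:system} show that $a\mapsto\phi_a$ is continuous for locally uniform convergence. By convexity, so is $a\mapsto\phi_a'$.

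\emph{Choice of the pair.} Let
\[
G_a(t)=t+\phi_a'(t)+\phi_{-a}'(t)\,.
\]
This function has slope at least $1$, and $t\le G_a(t)\le t+2$. Put $h=6/n$ and define distinct nodes
\[
t_j(a)=G_a^{-1}(-2+jh)\in[-4,4]\,,\qquad j=1,\dots,n\,.
\]
They are continuous and even in $a$. Hence
\[
a\mapsto\bigl(\phi_a'(t_j(a))-\phi_{-a}'(t_j(a))\bigr)_{j=1}^n
\]
is a continuous odd map from $\mathbb S^n$ to $\R^n$. By the Borsuk--Ulam theorem, it vanishes at some $a$. Fix this $a$, and write
\[
\phi_\pm=\phi_{\pm a}\,,\qquad f=\phi_++\phi_-\,,\qquad\Delta=\phi_+'-\phi_-'\,,\qquad G=G_a\,.
\]
We must bound $|\Delta|$ on $[-1,1]$.

If $t\in[-2,2]$, then $G(t)\in[-2,4]$, so $|G(t)-G(t_j)|\le h$ for some $j$. Both $\phi_\pm'$ are nondecreasing and $\Delta(t_j)=0$, so
\begin{equation}\label{eq:apriori}
|\Delta(t)|\le|f'(t)-f'(t_j)|\le h\,,\qquad t\in[-2,2]\,.
\end{equation}
This proves the proposition when $\eps n^2\le1$, because then $(1+\eps n)^n\le e$.

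\emph{Jensen's formula.} By \eqref{eq:system}, $e^{\phi_\pm(t)/\eps}=\int e^{ty/\eps}\dd w_\pm(y)$ for finite positive measures $w_\pm$ on $[0,1]$. The entire function
\[
H(z)=\iint(y-y')\,e^{z(y+y')/\eps}\dd w_+(y)\dd w_-(y')
\]
equals $\Delta e^{f/\eps}$ on $\R$, so it vanishes at every node. Let $\operatorname{Re}z=s$, and let $Y,Y'$ be independent, with the conditional laws at $se_1$ for the two targets. Then $|H(z)|\le e^{f(s)/\eps}\,\mathbb E|Y-Y'|\le e^{f(s)/\eps}V(s)^{1/2}$, where
\[
V(s)=\mathbb E|Y-Y'|^2=\Delta(s)^2+\eps f''(s)\le1\,.
\]
Fix $t\in[-1,1]$ with $\Delta(t)\ne0$. Let $Z(u)$ be the number of nodes in $[t-u,t+u]$, and let $\avg$ denote the average over $\alpha\in[0,2\pi]$. Jensen's formula on the disc of center $t$ and radius $r$ gives
\begin{equation}\label{eq:jensen}
\log|\Delta(t)|\le\frac{\avg f(t+r\cos\alpha)-f(t)}\eps+\frac12\avg\log V(t+r\cos\alpha)-\int_0^r\frac{Z(u)}u\dd u\,.
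\end{equation}

\emph{The case $\eps n\ge200$.} Take $r=\eps n$. Since $|f'-1|\le1$, the first term in \eqref{eq:jensen} is at most $r/\eps=n$. The second is nonpositive, and $Z(u)=n$ for $u\ge5$. Thus
\[
|\Delta(t)|\le\Bigl(\frac{5e}{\eps n}\Bigr)^n\le(\eps n)^{-n/2}\le\frac1n(1+\eps n)^{-n/8}\,.
\]

\emph{The case $\eps n<200$ and $\eps n^2>1$.} Take $r=\eps n/200$, so that $[t-r,t+r]\subset[-2,2]$. We compare all three terms of \eqref{eq:jensen} with
\[
D=f(t+r)+f(t-r)-2f(t)=\int_{-r}^r(r-|u|)f''(t+u)\dd u\,.
\]
By symmetry and convexity, the first term is at most $D/(2\eps)$.

For the second term, \eqref{eq:apriori} and $h^2\le36\eps$ give $V\le36\eps(1+f'')$ on $[-2,2]$. The substitution $u=r\cos\alpha$ shows that
\[
\avg\bigl[|\sin\alpha|^3f''(t+r\cos\alpha)\bigr]=\frac1{\pi r}\int_{-r}^r\Bigl(1-\frac{u^2}{r^2}\Bigr)f''(t+u)\dd u\le\frac D{r^2}\,.
\]
Since $\avg\log|\sin\alpha|=-\log2$, concavity of the logarithm yields
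\[
\avg\log\bigl(1+f''(t+r\cos\alpha)\bigr)\le\log8+\log(1+D/r^2)\le C+D/\eps\,,
\]
where we used $r^2\ge\eps/200^2$. The second term is therefore at most $C+\frac12\log\eps+D/(2\eps)$.

For the third term, the definition of the nodes gives $Z(u)\ge(G(t+u)-G(t-u))/h-1$ for $u\le r$. Consequently,
\[
\int_0^r\frac{Z(u)}u\dd u\ge\frac1r\int_0^rZ(u)\dd u\ge\frac{r^2+D}{rh}-1\ge\frac{\eps n^2}{1200}+\frac{33D}\eps-1\,.
\]
This absorbs both positive multiples of $D/\eps$, and we conclude that
\[
|\Delta(t)|\le C\sqrt\eps\,e^{-\eps n^2/1200}\le\frac Cn\,e^{-\eps n^2/2400}\le\frac Cn(1+\eps n)^{-n/2400}\,.\qedhere
\]
\end{proof}

It remains to find a family in which all antipodal pairs are separated. For $a\in\mathbb S^n$, divide $[0,1]$ into consecutive intervals of lengths $a_0^2,\dots,a_n^2$. Let $\sigma_a$ equal $\operatorname{sign}(a_j)$ on the $j$th interval, and $0$ outside $[0,1]$. The map $a\mapsto\sigma_a\in L^1(\R)$ is continuous and odd.

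\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor N/2\rfloor$, and let $\bar\sigma_i(a)$ be the average of $\sigma_a$ on $[(i-1)/N,i/N]$. Define
\[
\mu_a=\frac1N\sum_{i=1}^N\delta_{y_i(a)}\,,\qquad y_i(a)=\frac1N\Bigl(i-\frac12+\frac{\bar\sigma_i(a)}4\Bigr)\,.
\]
The points $y_i(a)$ lie in $[0,1]$ and increase with gaps at least $1/(2N)$. Since $\sigma_a$ changes sign at most $n$ times, at least $N/2$ of the numbers $\bar\sigma_i(a)$ equal $\pm1$. The monotone matching is optimal on the line, so for every $a$,
\[
W_1(\mu_a,\mu_{-a})=\frac1{2N^2}\sum_{i=1}^N|\bar\sigma_i(a)|\ge\frac1{4N}\,.
\]
Now apply Proposition~\ref{prop:antipodal}, noting that $n\ge N/3$ and hence $\Phi(n)\ge\Phi(N)/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof uses two propositions. The first says that on a cube of side $\ell$, the entropic map determines the conditional laws to accuracy $\eps/\ell$, at a cost governed by the curvature of the potentials. The second bounds the total size of the cubes on which this curvature is large.

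Let $f=\phi^\mu+\phi^\nu$, which is convex and $2$-Lipschitz. For a cube $Q$ with sides of length $\ell_Q$ parallel to the axes, set
\[
E(Q)=\frac1\eps\sup_{x\in Q,\ \|z\|\le A\ell_Q}\bigl[f(x+z)+f(x-z)-2f(x)\bigr]\le\frac{4A\ell_Q}\eps\,.
\]
When $\rho(Q)>0$, also set
\[
\theta_Q=\frac{\rho(Q)}{\rho_{\max}\ell_Q^d}\in(0,1]\,,\qquad
\delta_Q^2=\frac1{\rho(Q)}\int_Q\|T_\eps^\mu-T_\eps^\nu\|^2\dd\rho\,.
\]
In the next two statements, $C$ depends only on $d$.

\begin{prop}\label{prop:cube}
Let $\rho(Q)>0$ and $x\in Q$. For every $E\ge\max(1,E(Q))$,
\begin{equation}\label{eq:cube1}
W_2(\pi_x^\mu,\pi_x^\nu)\le C\eps/\ell_Q+(2/\theta_Q)^{CE}\,\delta_Q\,.
\end{equation}
If $E(Q)\le1$, then also
\begin{equation}\label{eq:cube2}
W_2(\pi_x^\mu,\pi_x^\nu)\le C\eps/\ell_Q+\|T_\eps^\mu(x)-T_\eps^\nu(x)\|\,.
\end{equation}
\end{prop}

\begin{proof}
Let $p$ and $q$ be the images of $\pi_x^\mu$ and $\pi_x^\nu$ under $y\mapsto\ell_Qy/\eps$. By \eqref{eq:tilt},
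\[
K_p(z)=\frac{\phi^\mu(x+\ell_Qz)-\phi^\mu(x)}\eps\,,\qquad\nabla K_p(z)=\frac{\ell_Q}\eps\,T_\eps^\mu(x+\ell_Qz)\,,
\]
and likewise for $q$. The second differences of each potential are at most those of $f$, so Proposition~\ref{prop:local} applies. Take $\lambda$ to be the law of $(X-x)/\ell_Q$ for $X\sim\rho(\cdot\,|\,Q)$. It is supported in $[-1,1]^d$ and has density at most $1/\theta_Q$. Multiplying \eqref{eq:fine} and \eqref{eq:crude} by $\eps/\ell_Q$ gives the two claims.
\end{proof}

\begin{prop}\label{prop:packing}
For every $t>0$, the dyadic subcubes $Q$ of $Q_0=[-1,1)^d$, of all generations together, satisfy
\[
\sum_{Q:\,E(Q)>t}\ell_Q^{d-2}\le\frac C{\eps t}\,.
\]
\end{prop}

\begin{proof}
Let $A'$ be a power of two with $A'\ge d+A\sqrt d$. For $r\in2^{\mathbb Z}$ and $1\le i\le d$, define
\[
S_{i,r}=\bigl\{x\in Q_0:\ r\bigl(\partial_if(x+re_i)-\partial_if(x-re_i)\bigr)>\eps t/2\bigr\}\,.
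\]
Suppose $E(Q)>t$. Let $x_0\in Q$ and $r=A'\ell_Q$, and let $\tilde f\ge0$ be $f$ minus its tangent plane at $x_0$. The points $x\pm z$ in the definition of $E(Q)$ lie in the convex hull of the points $x_0\pm re_i$. By convexity, $\tilde f>\eps t/2$ at one of these vertices, and then $x_0\in S_{i,r}$ for the corresponding $i$. Thus $Q\subset\bigcup_iS_{i,r}$. Cubes of the same generation are disjoint, so
\begin{equation}\label{eq:slices}
\sum_{Q:\,E(Q)>t}\ell_Q^{d-2}\le(A')^2\sum_{i=1}^d\sum_{r\in2^{\mathbb Z}}r^{-2}|S_{i,r}|\,.
\end{equation}

Fix $i$ and a line parallel to $e_i$. The measure $m$ with density $\partial_{ii}f$ on this line has total mass at most $4$. Call a dyadic interval $I$ \emph{heavy} if $|I|\,m(I)>\eps t/6$. Any interval of length $2r$ is covered by three consecutive dyadic intervals of length $r$. Hence each point of $S_{i,r}$ on the line lies in the concentric triple of a heavy interval of length $r$. The line therefore contributes at most $3\sum_{I\text{ heavy}}|I|^{-1}$ to the inner sum in \eqref{eq:slices}.

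Heavy intervals have length at least $\eps t/24$, so each contains a minimal heavy interval. The minimal ones are disjoint. Summing a geometric series over the ancestors of each, we find
\[
\sum_{I\text{ heavy}}\frac1{|I|}\le2\sum_{I\text{ minimal}}\frac1{|I|}\le\frac{12}{\eps t}\sum_{I\text{ minimal}}m(I)\le\frac{48}{\eps t}\,.
\]
Integrating over the lines that meet $Q_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first inequality is the joint convexity of $W_2^2$. For the second, write $\delta=\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}$. We may assume $N\ge1$, since $B$ has diameter $2$.

If $\eps N>1$, use the single cube $Q=[-\eps N,\eps N]^d$. It satisfies $\delta_Q=\delta$, $E(Q)\le8AN$ and $2/\theta_Q=2\rho_{\max}(2\eps N)^d\le(1+\eps N)^C$. The result follows from \eqref{eq:cube1} with $E=8AN$.

Now let $\eps N\le1$, and put $k=\eps N^2$. Call a dyadic subcube $Q$ of $Q_0$ \emph{bad} if
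\[
\rho(Q)>0\,,\qquad E(Q)>1\,,\qquad E(Q)\log(2/\theta_Q)>k\,.
\]
Starting from $Q_0$, split each bad cube into its $2^d$ children, and repeat. Bad cubes have side at least $\eps/(4A)$, so this ends with a finite partition $\mathcal Q$ of $Q_0$ that contains no bad cube. On each $Q\in\mathcal Q$ of positive mass, use \eqref{eq:cube2} if $E(Q)\le1$, and \eqref{eq:cube1} with $E=E(Q)$ otherwise. Squaring and integrating gives
\begin{equation}\label{eq:summed}
\int W_2^2(\pi_x^\mu,\pi_x^\nu)\dd\rho(x)\le C\eps^2\sum_{Q\in\mathcal Q}\frac{\rho(Q)}{\ell_Q^2}+Ce^{Ck}\delta^2\,.
\end{equation}

Every member of $\mathcal Q$ is either $Q_0$ or a child of a bad cube. We group the bad cubes according to the integer $j\ge0$ for which $2^{-j-1}<\theta_Q\le2^{-j}$. In the $j$th group, $\rho(Q)\le\rho_{\max}2^{-j}\ell_Q^d$ and $E(Q)>k/(j+2)$. By Proposition~\ref{prop:packing},
\[
\sum_{Q\in\mathcal Q}\frac{\rho(Q)}{\ell_Q^2}\le\frac14+4\sum_{Q\text{ bad}}\frac{\rho(Q)}{\ell_Q^2}\le\frac14+C\rho_{\max}\sum_{j\ge0}2^{-j}\,\frac{j+2}{\eps k}\le\frac14+\frac C{\eps k}\,.
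\]
The first term in \eqref{eq:summed} is thus at most $C(\eps^2+\eps/k)\le C/N^2$. Since $k\le2\Phi(N)$, the second is at most $C(1+\eps N)^{CN}\delta^2$.
\end{proof}

\section{Application: Limits of stable debiasing}

\citet{DNWP24} obtain stability bounds for unregularized maps by combining \eqref{eq:dnwp} with a bias of order $\sqrt\eps$. One might try to improve such arguments by replacing $T_\eps^\mu$ with a corrected map $\cD(T_\eps^\mu)$ of smaller bias, where $\cD$ is a Lipschitz operator on $L^2(\rho)$. For example, the debiased map studied by \citet{PCNW22} adds a vector field that does not depend on the target, which is a $1$-Lipschitz operation. We now determine what such corrections can achieve in a setting where the unregularized problem is well conditioned.

Let $\rho$ be uniform on $[0,s]^d\subset B$, with $s=d^{-1/2}$. Let $\cM\subset\cP(B)$ consist of the measures $(\nabla\phi)_\sharp\rho$, where $\phi:\R^d\to\R$ is $\frac14$-strongly convex, $\nabla\phi$ is $\frac34$-Lipschitz, and $\nabla\phi(0)=0$. The stability bound of \citet{MBNW24} reads
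\begin{equation}\label{eq:manole}
\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}\le\sqrt3\,W_2(\mu,\nu)\,,\qquad\mu,\nu\in\cM\,.
\end{equation}
Indeed, if $T_0^\nu=\nabla\phi$, then the optimal coupling of $\rho$ and $\mu$ minimizes the integral of $\phi(x)+\phi^*(y)-\langle x,y\rangle$, and this function lies between $\frac23\|y-T_0^\nu(x)\|^2$ and $2\|y-T_0^\nu(x)\|^2$. Define
\[
\cR_\eps(\Lambda)=\inf_{\cD}\ \sup_{\mu\in\cM}\|\cD(T_\eps^\mu)-T_0^\mu\|_{L^2(\rho)}\,,
\]
where $\cD$ ranges over all $\Lambda$-Lipschitz maps from $L^2(\rho;\R^d)$ to itself. These maps may be nonlinear and may depend on $\eps$.

\begin{theorem}[Optimal Lipschitz debiasing]\label{thm:debias}
For $\rho$ and $\cM$ as above, there is $\Lambda_0=\Lambda_0(d)\ge e$ such that, whenever $\Lambda_0\le\Lambda\le e^{1/\eps}$,
\[
\cR_\eps(\Lambda)\asymp\sqrt{\frac\eps{\log\Lambda}}\,,
\]
with constants depending only on $d$.
\end{theorem}

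\begin{proof}
Put $k=\log\Lambda\ge1$ and $N_*=\sqrt{k/\eps}\in[1,1/\eps]$, so that $k/2\le\Phi(N_*)\le k$.

\emph{Lower bound.} Let $n=\lceil tN_*\rceil$, with $t\ge1$ to be chosen. For $a\in\mathbb S^n$, let $\mu_a\in\cM$ be the image of $\rho$ under the Brenier map
\[
T_a(x)=\frac x2+\frac s4\Bigl(\int_0^{x_1/s}\sigma_a\Bigr)e_1\,.
\]
A function with constant slope $\pm1$ on an interval of length $l$ has $L^1$ norm at least $l^2/4$ there. Hence, for every $a$,
\[
\|T_a-T_{-a}\|_{L^2(\rho)}\ge\frac s2\int_0^1\Bigl|\int_0^u\sigma_a\Bigr|\dd u\ge\frac s8\sum_{j=0}^na_j^4\ge\frac s{16n}\,.
\]
Both $\rho$ and $\mu_a$ are product measures, and only the first factor of $\mu_a$ depends on $a$. By uniqueness in \eqref{eq:system}, the entropic potential is a sum of one-dimensional potentials. Proposition~\ref{prop:antipodal}, applied to the first factors, gives a point $a$ with
\[
\|T_\eps^{\mu_a}-T_\eps^{\mu_{-a}}\|_{L^2(\rho)}\le\frac Cne^{-c\Phi(n)}\le\frac Cne^{-ctk/2}\,.
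\]
By the triangle inequality,
\[
\frac s{16n}\le2\cR_\eps(\Lambda)+\frac Cne^{k-ctk/2}\,.
\]
For $t=t(d)$ large enough, the last term is at most $s/(32n)$. Thus $\cR_\eps(\Lambda)\gtrsim1/N_*$.

\emph{Upper bound.} Let $C$ be the constant of Theorem~\ref{thm:upper}, and take $N=N_*/\sqrt{2C}$, so that $(1+\eps N)^{CN}\le\Lambda^{1/2}$. If $\Lambda_0\ge12C^2$, that theorem and \eqref{eq:manole} give
\begin{equation}\label{eq:coarse}
\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}\le\gamma+\frac\Lambda2\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\,,\qquad\mu,\nu\in\cM\,,
\end{equation}
with $\gamma=\sqrt3C/N$. Choose a maximal subset $\cM'\subset\cM$ whose entropic maps are at mutual distances at least $2\gamma/\Lambda$. By \eqref{eq:coarse}, the assignment $T_\eps^\nu\mapsto T_0^\nu$, for $\nu\in\cM'$, is $\Lambda$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\cD$ be such an extension.

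Given $\mu\in\cM$, maximality provides $\nu\in\cM'$ with $\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le2\gamma/\Lambda$. Using \eqref{eq:coarse} again,
\[
\|\cD(T_\eps^\mu)-T_0^\mu\|_{L^2(\rho)}\le2\gamma+\|T_0^\nu-T_0^\mu\|_{L^2(\rho)}\le4\gamma\lesssim1/N_*\,.\qedhere
\]
\end{proof}

\begin{remark}
\citet{KW26} show that the uncorrected bias is $O(\sqrt\eps)$ uniformly on $\cM$. Since the identity is an admissible correction, the case $\Lambda=\Lambda_0$ shows that this order is optimal on $\cM$ as $\eps\to0$. A correction whose Lipschitz constant is polynomial in $1/\eps$ gains at most a factor of order $\sqrt{\log(1/\eps)}$.
\end{remark}

\section{Conclusion}

The Lipschitz bound \eqref{eq:dnwp} has no H\"older converse for any source on the ball. For sources with bounded density, we have found the best converse up to constants: it is linear down to the scale $\sqrt\eps$ and logarithmic below that scale. We have not determined the exact constant in the exponent of $(1+\eps N)^{\Theta(N)}$. Also, unlike \eqref{eq:dnwp} and our lower bound, the constant in Theorem~\ref{thm:upper} depends on the dimension, and we leave its optimal growth open.

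\appendix

\section{Proof of Lemma~\ref{lem:small}}\label{app}

We use Cartan's minimum modulus theorem \citep[Chapter~I, Theorem~11]{Lev80} in the following form. Let $g$ be holomorphic near the disc $|\zeta|\le2eL$, with $g(0)=1$ and $|g|\le e^m$ on that disc, and let $t\in(0,1]$. Then $\log|g(\zeta)|\ge-Cm\log(2/t)$ for all $|\zeta|\le L$ outside a family of discs whose radii sum to at most $tL$. Here $C$ is universal.

Take $L=3\sqrt d$. If $z\in P$, $v$ is a unit vector and $|\zeta|\le2eL$, then $\|z+\zeta v\|\le19\sqrt d\le A-1$. So whenever $|H(z)|\ge e^{-m'}$, the theorem applies to $g(\zeta)=H(z+\zeta v)/H(z)$ with $m'$ in place of $m$.

Suppose that $|H(z)|>e^{-m}$ for some $z\in P$. Apply the theorem with $v=e_1$ and $t=1/(2L)$. The exceptional discs have total diameter at most $1$, so they cannot cover the segment $[-1,1]-z_1$, which lies in $|\zeta|\le L$. We can therefore replace $z_1$ by a number in $[-1,1]$ while keeping $|H|\ge e^{-Cm}$. Treating the other coordinates in turn, we reach $x_0\in[-1,1]^d$ with $|H(x_0)|\ge e^{-Cm}$, where $C$ now depends on $d$.

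Next, apply the theorem at $x_0$ in every real direction $v$. The set
\[
\bigl\{x\in[-1,1]^d:\ |H(x)|<e^{-Cm\log(2/t)}\bigr\}
\]
meets each ray from $x_0$ in a set of length at most $2tL$. In polar coordinates, its volume is at most $Ct$. For $t=c\theta$ with $c=c(d)$ small, this volume is less than $|S|$. Some point of $S$ then satisfies $|H|>(\theta/2)^{Cm}$, after enlarging $C$. This is the contrapositive of the lemma.\qed

\end{document}
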